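\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill\rule{2.3mm}{2.3mm}\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ep}{\varepsilon}

\title{Necessary optimality conditions for optimal control problems with tame monotone differential variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract.} \ We study optimal control of the inclusion $\dot x\in\phi(t,x,u)-A(x)$, where $A$ is maximal monotone. The mixed constraint $w\in A(x)$ violates the weak basic constraint qualification wherever $A$ is not single-valued and Lipschitz. We prove a maximum principle that needs no constraint qualification, no controllability and no restriction on the contact times. We assume that $A$ has a semialgebraic or globally subanalytic graph, a closed domain and a locally bounded minimal section, that $\phi$ and the endpoint functions are $C^1$ in the state, that the endpoint sets are convex, and that the optimal control is bounded. The adjoint arc is bounded and satisfies a dissipation inequality and a linear equation along the strata of a fixed stratification. If strict complementarity holds almost everywhere and the trajectory never merely touches a stratum, then the adjoint arc is determined by its terminal value and gives the derivative of the terminal state with respect to the forcing. For the positive semidefinite cone the adjoint equation is explicit, and its solution can have infinite variation.

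\vspace{4pt}{\bf Key Words.} \ optimal control, mixed state and control constraint, differential variational inequality, sweeping process, necessary optimality conditions, Lipschitz stratification.

\vspace{4pt}{\bf AMS subject classification: 49K21, 49J53, 47H05, 32B20}

\section{Introduction.}

Necessary conditions for problems with mixed state and control constraints usually require the feasible controls to depend on the state in a Lipschitz way. This is the role of the bounded slope condition of Clarke \cite{cr} and of Clarke and de Pinho \cite{cp}. For a geometric constraint, Li and Ye \cite{ly} replaced the Mangasarian--Fromovitz condition by calmness together with the {\em weak basic constraint qualification} (WBCQ). Their motivation was the class of {\em differential variational inequalities} (DVIs) of Pang and Stewart \cite{ps}. Complementarity constraints were later treated under related hypotheses in \cite{gy,vbp}.

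Many basic DVIs lie outside this theory. Projected dynamical systems, models of dry friction and relays, and passive complementarity systems take the form
\begin{equation}\label{dvi}
\dot x=\phi(t,x,u)-w,\qquad (x,w)\in\gph A,
\end{equation}
with $A$ maximal monotone. If $w$ is regarded as a further control, the second relation is a geometric mixed constraint. It is always calm, and the WBCQ is the coderivative condition $D^*A(x,w)(0)=\{0\}$. This holds only if $A$ is single-valued and Lipschitz near $x$; see \cite[Section 3G]{dr}. Hence the WBCQ fails whenever a contact is active or a frictional element sticks.

Barbu \cite{barbu} obtained adjoint states for such systems by smoothing $A$, but the limit of the term containing the derivative of $A$ is identified there only for special operators. Much more is known for the sweeping process, where $A$ is the normal cone mapping of a set; see \cite{ac,bk,chhm,dfs,hp,nz} and, for free end-times, \cite{brb,cmnp}. To our knowledge, the results that identify the adjoint equation concern smooth sets, or sets given by finitely many smooth inequalities with an independence condition on the active gradients. The theory of nonregular mixed constraints \cite{bc,do} concerns smooth inequalities, and the regional maximum principle of \cite{bbt} assumes finitely many switchings. We know of no result that covers a general monotone variational inequality with polynomial data, or the sweeping process on the positive semidefinite cone.

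The main purpose of this paper is to prove a maximum principle (Theorem \ref{main}) for every {\em tame}, that is globally subanalytic, maximal monotone operator with a closed domain and a locally bounded minimal section. Only $A$ has to be tame. The drift $\phi$ is measurable in $t$ and $C^1$ in $x$, and the control set need not be convex. The endpoint functions are $C^1$, the endpoint sets are convex and the optimal control is bounded. The trajectory may change strata on an arbitrary set of times. The reason why no qualification is needed is that a tame mapping always satisfies a bounded slope condition along Lipschitz vector fields that span the tangent spaces of a suitable stratification (Theorem \ref{tame}).

A second purpose is to show that the adjoint system contains all the first order information. Under strict complementarity and a condition that excludes touching, it has exactly one solution with given terminal value, and this solution is a gradient (Theorem \ref{grad}). The closest result of this kind that we know is for polyhedral Skorokhod problems \cite{lr}. For smooth sweeping sets the works cited above give more than we do in other respects: several allow moving or nonconvex sets and nonsmooth drifts, and they produce adjoint arcs of bounded variation. Example \ref{ex} shows that bounded variation is false in our setting.

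Three earlier ideas are used. The smoothing of $A$ is Barbu's. The vector fields come from the Lipschitz stratifications of Mostowski \cite{most} and Parusi\'nski \cite{par88,par94}. We identify the limit of the smoothed adjoint equations by a covering argument, which combines Warga's derivate containers \cite{warga} with the idea of the two-set mean value inequality of Clarke and Ledyaev \cite{cl}.

The rest of the paper is arranged as follows. Section 2 contains the geometric and topological tools. Section 3 studies the adjoint system and Section 4 proves the maximum principle. Section 5 treats variational inequalities and matrix inequalities, and Section 6 concludes.

\section{Preliminaries and preliminary results}

We write $T_xM$ and $N_xM$ for the tangent and normal spaces of a manifold, and $N_K(x)$ for the normal cone of a convex set. Constants denoted by $C$ may change from line to line.

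Let $A:\R^n\rightrightarrows\R^n$ be maximal monotone with closed domain $D$. The following facts can be found in \cite{brezis,rw}. The set $D$ and the values of $A$ are convex, the graph is closed, and $A(x)+N_D(x)=A(x)$. The map $(x,w)\mapsto x+w$ is a homeomorphism of $\gph A$ onto $\R^n$. For $\ep>0$ put $J_\ep=(I+\ep A)^{-1}$ and $A_\ep=(I-J_\ep)/\ep$. Then $A_\ep(x)\in A(J_\ep x)$, and $A_\ep(y+\ep w)=w$ whenever $w\in A(y)$. The map $I-2\ep A_\ep$ is nonexpansive, so $A_\ep$ is $1/\ep$-Lipschitz.

\begin{defn}\rm
A {\em stratification} of a closed set in $\R^n$ is a finite partition into $C^2$ submanifolds $M$, the strata, such that the points of $\bar M\setminus M$ lie in strata of smaller dimension. A {\em stratified field} is a bounded Lipschitz map $\xi:\R^n\to\R^n$ whose restriction to each stratum is $C^1$ and tangent to it.
\end{defn}
The flow of a stratified field preserves each stratum. Indeed, by uniqueness an integral curve through a point of $M$ stays in $M$ for small times of either sign, and the stratified set is closed.

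\begin{defn}\label{regular}\rm
Consider a stratification of $D$ and a finite partition of $\gph A$ into $C^1$ submanifolds $S$, each of which is mapped by $(x,w)\mapsto x$ submersively into a stratum. We call $\eta$ a {\em lift} of $h$ at $(x,w)\in S$ if $(h,\eta)\in T_{(x,w)}S$. A stratified field $\xi$ is {\em admissible} if for each $R>0$ there is $k_R$ such that $\xi(x)$ has a lift of norm at most $k_R$ at every $(x,w)\in\gph A$ with $|w|\le R$. The two partitions form a {\em regular stratification} of $A$ if every vector tangent to a stratum at a point is the value there of an admissible field.
\end{defn}
If $S$ lies over the stratum $M$, the implicit function theorem gives
\begin{equation}\label{ift}
\dist(w+\sigma\eta,A(x_\sigma))=o(\sigma)
\end{equation}
whenever $\eta$ is a lift of $h$ at $(x,w)\in S$, $x_\sigma\in M$ and $x_\sigma=x+\sigma h+o(\sigma)$.

A set or a mapping is {\em tame} if it is globally subanalytic. All semialgebraic sets are tame. We use the following standard facts from \cite{dm}: stability under first order definitions, decomposition into $C^2$ cells, tame selections, uniform finiteness in tame families, the \L ojasiewicz inequality, and the representation of a closed tame set as the zero set of a tame $C^2$ function. Let $\kappa(x)=x/\sqrt{1+|x|^2}$. This is a tame diffeomorphism of $\R^n$ onto the open unit ball $\mathbb B$.

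We also use Parusi\'nski's theorem on Lipschitz stratifications \cite{par94}, in the form given by \cite[Proposition 1.5]{par88}. It states that a closed ball $X$ has a stratification for which finitely many given tame subsets are unions of strata, and which has the following property. Let $X^j$ be the union of the strata of dimension at most $j$, and let $W$ be compact with $X^{j-1}\subset W\subset X^j$. Then a field on $W$ that is tangent to the strata, bounded by $L$ and $L$-Lipschitz extends to a $CL$-Lipschitz field on $X$ tangent to the strata, where $C$ depends only on the stratification.

\begin{proposition}\label{fields}
For such a stratification, every vector tangent to a stratum at a point is the value there of a stratified field.
\end{proposition}
\begin{proof}
We only have to arrange smoothness on the strata. Let $P_x$ be the orthogonal projection onto the tangent space at $x$, and let $d(x)=\min\{1,\dist(x,X^{j-1})\}$. Extending unit tangent vectors at $x$, with the value zero on $X^{j-1}$, gives
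$$\|P_x-P_{x'}\|\le C|x-x'|/d(x)\qquad (x,x'\in X^j\setminus X^{j-1}).$$
Hence $P_x\theta(x)$ is Lipschitz on $X^j$ whenever $\theta$ is Lipschitz and vanishes on $X^{j-1}$.

If the given vector $e$ is tangent at a point of $X^j\setminus X^{j-1}$, start with $\xi(x)=\chi(x)P_xe$ on $X^j$, where $\chi$ is a smooth cutoff around that point. Suppose that $\xi$ has been defined on $X^{i-1}$. Let $\zeta$ be its Whitney extension, which is Lipschitz and is smooth off $X^{i-1}$. Let $\tilde\zeta$ be a Lipschitz extension tangent to the strata. Then $P_x\zeta=\tilde\zeta+P_x(\zeta-\tilde\zeta)$ extends $\xi$ to $X^i$, is Lipschitz, and is $C^1$ on each stratum. Finally extend $\xi$ from $X$ to $\R^n$ by projecting onto $X$.
\end{proof}

Estimates of the next kind are due to Parusi\'nski \cite{par94}. We deduce the version needed here from the theorem just quoted.

\begin{proposition}\label{deriv}
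Let $f_i$ be finitely many bounded tame $C^2$ functions, each defined on a $C^2$ cell $M_i\subset\R^n$. There is a stratification of $\R^n$ for which each $M_i$ is a union of strata and every vector tangent to a stratum is the value of a stratified field $\xi$ such that each $Df_i\,\xi$ is bounded on $M_i$.
\end{proposition}
\begin{proof}
We may assume $f_i\ge1$. A cell is a graph over an open set of a coordinate subspace, so $f_i$ extends with the same properties to a tame open set $O_i$. After the change of variables $\kappa$ we have $O_i\subset\mathbb B$, and it suffices to find fields with compact support in $\mathbb B$.

Take a tame $C^2$ function $\rho_i\ge0$ on $\R^n$ that is positive exactly on $O_i$. By the \L ojasiewicz inequality, $\rho_i^Nf_i$ extends by zero to a $C^2$ function if $N$ is large. After scaling, $f_i$ is therefore a quotient of two tame $C^2$ functions $h\ge0$ that vanish outside $\mathbb B$ and satisfy $\|\nabla^2h\|\le1$. Such functions obey $|\nabla h|^2\le2h\le1$. For each of them put
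$$W_h=\{(y,r)\in\R^n\times\R:\ |y-z|^2+r^2\ge h(z)\ \mbox{ for all }z\in\R^n\}.$$
For $x\in\mathbb B$ define $\omega=(y,r)$ by $y=x-\nabla h(x)/2$ and $r=(h(x)-|\nabla h(x)|^2/4)^{1/2}$. The function $z\mapsto|y-z|^2+r^2-h(z)$ is convex, and it vanishes together with its gradient at $x$. So $\omega\in W_h$. Since $|\omega-(x,0)|^2=h(x)$, the point $\omega$ is a nearest point of $W_h$ to $(x,0)$, and $|\omega|<2$.

Apply Parusi\'nski's theorem to the ball of radius 2 in $\R^{n+1}$ and the sets $\mathbb B\times\{0\}$, $M_i\times\{0\}$ and $W_h$. Let $\tilde\xi$ be a stratified field with Lipschitz constant $L$. For $x\in\mathbb B$ it has the form $\tilde\xi(x,0)=(\xi(x),0)$. The vector $(x,0)-\omega$ is normal to the stratum of $\omega$, and hence
$$\tfrac12|\la\nabla h(x),\xi(x)\ra|=|\la(x,0)-\omega,\tilde\xi(x,0)-\tilde\xi(\omega)\ra|\le Lh(x).$$
It follows that $|Df_i\,\xi|\le4Lf_i$. Now keep the strata contained in $\mathbb B\times\{0\}$, use Proposition \ref{fields}, and multiply $\xi$ by a smooth cutoff.
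\end{proof}

Tame set-valued maps are known to be Lipschitz at generic points \cite{dp}. The next theorem gives bounds that remain uniform as one approaches the exceptional set. It does not use monotonicity.

\begin{thm}\label{tame}
Every tame mapping $A:\R^n\rightrightarrows\R^n$ with closed domain has a regular stratification.
\end{thm}
\begin{proof}
Decompose $\gph A$ into $C^2$ cells. Each cell $S$ projects submersively onto a cell $M_0\subset\R^n$. Let $\tilde S=\{(x,\kappa(w)):(x,w)\in S\}$. For $(x,v)\in\tilde S$ and $e\in T_xM_0$, let $L(x,v)e$ be the shortest vector $\eta$ with $(e,\eta)\in T_{(x,v)}\tilde S$. It is linear in $e$. We claim that $M_0$ has a finite partition into $C^2$ cells $M$, each carrying finitely many bounded tame $C^2$ functions $f_i$, such that
\begin{equation}\label{control}
|L(x,v)e|\le\sum_i|Df_i(x)e|\qquad(x\in M,\ e\in T_xM,\ (x,v)\in\tilde S).
\end{equation}
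By induction on the dimension, it suffices to achieve this on a given cell $M\subset M_0$ outside a tame subset of smaller dimension. Identify $M$ with an open subset of $\R^q$. Every tame section $x\mapsto(x,v(x))$ of $\tilde S$ satisfies
\begin{equation}\label{section}
|L(x,v(x))e|\le|Dv(x)e|\qquad(e\in\R^q)
\end{equation}
wherever it is differentiable. Put $Y(x)=\{L(x,v)^T\beta:(x,v)\in\tilde S,\ |\beta|\le1\}\subset\R^q$.

Suppose that $Y(x)$ is unbounded for all $x$ in a cube. Then there is a tame family of sections $v(x,r)$, $r>0$, with $\|L(x,v(x,r))\|\ge r$. By (\ref{section}), $\|D_xv(x,r)\|\ge r$ for almost every $x$ in the cube. However, $|v|\le1$, and on lines parallel to the axes the number of intervals of monotonicity of each component of $v(\cdot,r)$ is bounded independently of $r$ and of the line. Hence the integral of $\|D_xv(\cdot,r)\|$ over the cube is bounded in $r$, a contradiction. So $Y(x)$ is bounded outside a set of smaller dimension.

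Partition the remainder according to the dimension of the span of $Y(x)$. Make a tame selection of a basis $\alpha_i(x)=L(x,v_i(x))^T\beta_i(x)\in Y(x)$ of this span whose volume is at least half the supremum over all such bases. By Cramer's rule every element of $Y(x)$ has coordinates of absolute value at most 2 in this basis. Thus (\ref{section}) gives $|L(x,v)e|\le2\sum_i|Dv_i(x)e|$ wherever the $v_i$ are $C^2$. The components of the maps $2v_i$ satisfy (\ref{control}), and the claim follows.

Apply Proposition \ref{deriv} to all the cells and functions obtained from all $S$. Keep the strata $M$ contained in the domain, and partition $\gph A$ into the nonempty sets $S\cap(M\times\R^n)$. For the fields $\xi$ of that proposition, (\ref{control}) shows that the lifts $D\kappa(w)^{-1}L(x,\kappa(w))\xi(x)$ are bounded for $|w|\le R$.
\end{proof}

The last preliminary result says that directions in which a map vanishes to first order can be used to verify a covering property, and can then be discarded.

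\begin{proposition}\label{cover}
Let $\Delta\subset\R^q$ be compact and convex with $0\in\Delta$, and let $X$ be a Euclidean space. Let $F_j:\R^q\times X\to\R^l$ be $C^1$. Suppose that on bounded subsets of $\Delta\times X$ the derivatives $DF_j$ are uniformly bounded and $F_j\to F$ uniformly, and that $F(0,d)=o(|d|)$. Suppose that $\bar c$ is interior to $\Lambda(\Delta\times X)$ for every cluster point $\Lambda$ of a sequence $DF_j(z_j)$ with $z_j\in\Delta\times X$, $z_j\to0$.

Then there is $\gamma>0$ with the following property for all small $s>0$. If $|c-\bar c|\le\gamma$ and $G:s\Delta\to\R^l$ is continuous with $|G(y)-F(y,0)|\le\gamma s$, then $G(y)=sc$ for some $y\in s\Delta$.
\end{proposition}
\begin{proof}
The cluster points form a compact set. So there are $\gamma,C>0$ such that every $\Lambda$ in a neighborhood of this set maps $\Delta'=\Delta\times\{|d|\le C\}$ onto a set containing the ball $\Sigma=\{|c'-\bar c|\le4\gamma\}$. Take $s$ small and then $j$ large. On $Z=s\Delta\times\{|d|\le2Cs\}$ the derivative $DF_j$ then lies in that neighborhood, $|F_j-F|\le\gamma s/3$ and $|F(0,d)|\le\gamma s/3$. A partition of unity gives a Lipschitz map $V:Z\times\Sigma\to\Delta'$ with
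$$|DF_j(z)V(z,c')-c'|\le\gamma.$$
Extend $V$ by projecting onto $Z$. For $|d|\le Cs$ and $c'\in\Sigma$, the solution of $\dot z=V(z,c')$, $z(0)=(0,d)$ stays in $Z$ on $[0,s]$. Write $z(s)=(y,d+e)$. Then $y\in s\Delta$ and $|e|\le Cs$, and both depend continuously on $(d,c')$. By Brouwer's theorem the map
$$(d,c')\mapsto\bigl(-e,\ \operatorname{proj}_\Sigma(c'+c-G(y)/s)\bigr)$$
has a fixed point. There $z(s)=(y,0)$, and the estimates above give $|G(y)-sc'|\le3\gamma s$. Hence $c'+c-G(y)/s$ already lies in $\Sigma$, and $G(y)=sc$.
\end{proof}

\section{Adjoint arcs of a monotone differential inclusion}

The following basic hypotheses are assumed in this section and the next.
\begin{itemize}
\item[(H1)] $A$ is maximal monotone, its domain $D$ is closed, and $\dist(0,A(x))$ is bounded on bounded subsets of $D$. A regular stratification of $A$ is fixed. By Theorem \ref{tame}, one exists if $A$ is tame.
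\item[(H2)] $\phi:[t_0,t_1]\times\R^n\times\R^m\to\R^n$ is measurable in $t$. The maps $\phi$ and $\nabla_x\phi$ are continuous in $(x,u)$ and bounded on bounded sets.
\end{itemize}
Let $(x_*,u_*,w_*)$ satisfy (\ref{dvi}) almost everywhere, with $x_*$ absolutely continuous and $u_*$ bounded and measurable. All our statements are local around $x_*$, so we multiply $\phi$ by a cutoff in $x$ and assume that it vanishes for large $|x|$. Put
$$\phi_*(t)=\phi(t,x_*(t),u_*(t)),\quad \phi_x(t)=\nabla_x\phi(t,x_*(t),u_*(t)),\quad K(s,t)=\exp\int_s^t\|\phi_x\|.$$
Let $M(t)$ be the stratum of $x_*(t)$, let $T(t)=T_{x_*(t)}M(t)$, and let $S(t)$ be the piece of the graph containing $(x_*(t),w_*(t))$. Lifts at time $t$ are taken at this point. Note that $\dot x_*(t)\in T(t)$ almost everywhere.

We say that {\em strict complementarity} holds at $t$ if $\dim S(t)=n$. Let $\mathcal T$ be the set of such $t\in(t_0,t_1)$ that are Lebesgue points of $\phi_*$ and satisfy $\phi_*(t)-w_*(t)\in T(t)$. It contains almost every time of strict complementarity.

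\begin{defn}\label{adjoint}\rm
An {\em adjoint arc} is a bounded measurable function $p:[t_0,t_1]\to\R^n$, with specified values at $t_0$ and $t_1$, that has the following properties.
\begin{itemize}
\item[(a)] For each admissible field $\xi$, the function $\la p,\xi(x_*)\ra$ agrees almost everywhere, and at $t_0$ and $t_1$, with a Lipschitz function $m_\xi$.
\item[(b)] For each admissible $\xi$, almost every $t$ and every lift $\eta$ of $\xi(x_*(t))$,
$$\dot m_\xi(t)=\Bigl\la p(t),\ \frac d{dt}\xi(x_*(t))-\phi_x(t)\xi(x_*(t))+\eta\Bigr\ra.$$
\item[(c)] Define $\hat p(t)\in T(t)$ by $\la\hat p(t),\xi(x_*(t))\ra=m_\xi(t)$ for all admissible $\xi$. For each $t\in\mathcal T$ we have $|p(s)|\le K(s,t)|\hat p(t)|$ for $s=t_0$ and almost every $s<t$. Also $|p(s)|\le K(s,t_1)|p(t_1)|$ for $s=t_0$ and almost every $s$.
\end{itemize}
\end{defn}
Since $p$ is bounded, $m_\xi(t)=0$ whenever $\xi(x_*(t))=0$. So $\hat p(t)$ is well defined for every $t$, and for almost every $t$ it is the projection of $p(t)$ onto $T(t)$. Condition (a) allows $p$ to be discontinuous at $t$ only in directions normal to $M(t)$. On an open stratum where $A$ is smooth, (b) is the classical equation $-\dot p=(\phi_x-DA(x_*))^Tp$. With $\xi=0$ it says that $p(t)$ is orthogonal to the lifts of zero. We call (c) the {\em dissipation inequality}.

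We now turn to the smoothed equations. Let $\ep=\ep_j=1/j$, and let $A^j$ be the convolution of $A_\ep$ with a smooth probability density supported in the ball of radius $\ep^2$. Then $A^j$ is smooth and monotone, and $|A^j-A_\ep|\le\ep$. A {\em drift} is a map $g(t,x)$, measurable in $t$ and $C^1$ in $x$, with $g$ and $\nabla_xg$ bounded. If $x$ and $x'$ solve $\dot x\in g(t,x)-A(x)$ with additional forcing terms $v$ and $v'$, then monotonicity and Gronwall's lemma give
\begin{equation}\label{stable}
\|x-x'\|_\infty\le C\bigl(|x(t_0)-x'(t_0)|+\|v-v'\|_1\bigr).
\end{equation}

\begin{proposition}\label{approx}
Let $g_j,g$ be drifts with common bounds such that $g_j(\cdot,x)\to g(\cdot,x)$ weakly$^*$ in $L^\infty$ for each $x$. Let $b_j\in D$ converge to $b$. Then $\dot x\in g(t,x)-A(x)$, $x(t_0)=b$ has a unique solution, and it is Lipschitz. It is the uniform limit of the solutions with data $(g_j,b_j)$, and also of the solutions of
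\begin{equation}\label{smooth}
\dot x_j=g_j(t,x_j)-A^j(x_j),\qquad x_j(t_0)=b_j.
\end{equation}
Moreover $|A_\ep(x_j)|\le R$, where $R$ depends on $g_j,b_j$ only through bounds for $|g_j|$ and $|b_j|$.
\end{proposition}
\begin{proof}
The $x_j$ are uniformly bounded by monotonicity. Let $\bar x$ be the projection of a point $x$ onto $D$, and let $w_0$ be the shortest element of $A(\bar x)$. Since $w_0+(x-\bar x)/\ep\in A(\bar x)$, this vector equals $A_\ep(x+\ep w_0)$. Thus $|A_\ep(x)-(x-\bar x)/\ep|\le2|w_0|$. By (H1), $\delta_j=\dist(x_j,D)$ satisfies $\dot\delta_j\le C-\delta_j/\ep$. Hence $\delta_j\le C\ep$, and $w_j=A_\ep(x_j)$ is bounded.

Along a subsequence, $x_j$ and $J_\ep x_j$ converge uniformly to some $x$, and $w_j\to w$ weakly$^*$. Then $\dot x=g(t,x)-w$. For each $(y,v)\in\gph A$ we obtain $\la w-v,x-y\ra\ge0$ almost everywhere, so $w\in A(x)$ by maximality. Uniqueness follows from (\ref{stable}). The exact solutions with data $(g_j,b_j)$ inherit the bound $R$ for $w$, and the same limit argument applies to them.
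\end{proof}

In particular $x_*$ is Lipschitz and $w_*$ is bounded. Below, convergence of functions $p$ means weak$^*$ convergence in $L^\infty$ together with convergence of $p(t_0)$ and $p(t_1)$.

\begin{proposition}\label{limit}
There are constants $C_\xi$ for which the following holds. Let $\mathcal P$ be the set of functions $p$ that satisfy {\rm(a)} and {\rm(c)}, with each $m_\xi$ having Lipschitz constant at most $C_\xi|p(t_1)|$. In (\ref{smooth}) suppose that $b_j\to x_*(t_0)$, and that $g_j(t,x)-\phi(t,x,u_*(t))$ and its derivative in $x$ tend to zero uniformly. Let
\begin{equation}\label{adjj}
-\dot p_j=(\nabla_xg_j(t,x_j)-H_j)^Tp_j,\qquad H_j=DA^j(x_j),
\end{equation}
with $p_j(t_1)$ convergent. Then a subsequence of $p_j$ converges to an element of $\mathcal P$. Moreover $\{p\in\mathcal P:|p(t_1)|\le r\}$ is compact for every $r$.
\end{proposition}
\begin{proof}
Since $\|I-2\ep H_j\|\le1$, we have $\la H_j^Tp_j,p_j\ra\ge\ep|H_j^Tp_j|^2$. Differentiating $|p_j|^2$ gives
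\begin{equation}\label{energy}
|p_j(s)|\le(1+o(1))K(s,t)|p_j(t)|\quad(s\le t),\qquad \ep\int_{t_0}^{t_1}|H_j^Tp_j|^2\le C.
\end{equation}
So a subsequence converges to some $p$, which satisfies the second inequality in (c).

Let $\xi$ be admissible. The matrix $H_j(t)$ is an average of matrices $DA_\ep(x)$ with $|x-x_j(t)|\le\ep^2$. For such an $x$ put $(y,w)=(J_\ep x,A_\ep x)$, and take a lift $\eta$ of $\xi(y)$ at $(y,w)$ with $|\eta|\le k_{R+1}$. Differentiating the identity $A_\ep(y+\ep w)=w$ along the graph gives
$$DA_\ep(x)(\xi(y)+\ep\eta)=\eta.$$
Since $|\xi(x_j)-\xi(y)-\ep\eta|\le C\ep$ and $\|DA_\ep\|\le1/\ep$, we get $|H_j\xi(x_j)|\le C$. Hence for large $j$ the function $\la p_j,\xi(x_j)\ra$ has Lipschitz constant at most $C_\xi|p_j(t_1)|$, with $C_\xi$ independent of the sequence. These functions converge uniformly, and (a) follows.

To prove the first inequality in (c), fix $t\in\mathcal T$. Write $(\bar x,\bar w)=(x_*(t),w_*(t))$, $M=M(t)$ and $S=S(t)$. We first describe the graph near $(\bar x,\bar w)$. As $\dim S=n$, invariance of domain shows that $S$ is open in $\gph A$. So $M$ is an identifiable surface, as in \cite{wright}. Every $(h,\eta)$ tangent to $S$ satisfies $\la h,\eta\ra\ge0$. Hence the lifts of zero at $(x,w)\in S$ are orthogonal to $T_xM$, and by counting dimensions they fill $N_xM$. By convexity, $A(x)$ is therefore a neighborhood of $w$ in the affine space $w+N_xM$.

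Choose $c>0$ such that all points of $\gph A$ with $x$ near $\bar x$ and $|w-\bar w|<3c$ belong to $S$. Let $\omega$ be a local continuous section of $S$ over $M$ with $\omega(\bar x)=\bar w$. Inside the ball $|w-\bar w|<3c$, the set $A(x)$ is both open and closed in $\omega(x)+N_xM$. So for $x\in M$ near $\bar x$ it contains $\omega(x)+2ce$ for every unit vector $e\in N_xM$. Let $\pi$ be the nearest point projection onto $M$, and put $\nu(y)=y-\pi(y)$. The map $\nu$ is $C^1$ near $\bar x$, and $Q=D\nu(\bar x)$ is the projection onto $N_{\bar x}M$. Monotonicity between $y$ and $\pi(y)$ gives
\begin{equation}\label{sharp}
\la w-\bar w,\nu(y)\ra\ge c|\nu(y)|\qquad(w\in A(y),\ y\mbox{ near }\bar x).
\end{equation}

Fix a small $\delta>0$. We work on $I=[t,t+\tau]$, with $\tau\le\delta$ small and then $j$ large. Put
$$y_j=J_\ep x_j,\qquad r_j=A_\ep(x_j)-\bar w,\qquad \zeta_j=\nu(x_j-\ep\bar w)=\nu(y_j+\ep r_j).$$
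The graph is closed and $A(\bar x)\subset\bar w+N_{\bar x}M$, so $|Qr_j-r_j|\le\delta$ on $I$. Consequently
$$\zeta_j=\nu(y_j)+\ep r_j+O(\delta\ep),\qquad \dot\zeta_j=-r_j+Q(g_j(\cdot,x_j)-\bar w)+O(\delta).$$
By the definition of $\mathcal T$ we may also assume $\int_I|Q(g_j(\cdot,x_j)-\bar w)|\le\delta\tau$. Where $|r_j|>c$, (\ref{sharp}) gives $\la\zeta_j,r_j\ra\ge\frac c2|\zeta_j|>0$. Let $I_j=\{s\in I:|r_j(s)|\le c\}$. Since $\zeta_j(t)\to0$, integration of the derivative of $|\zeta_j|$ yields
$$0\le|\zeta_j(t+\tau)|\le o(1)-\tfrac c2(\tau-|I_j|)+c|I_j|+O(\delta\tau).$$
Hence $|I_j|\ge\tau/4$. By (\ref{energy}) there are $s_j\in I_j$ at which $\ep H_j^Tp_j\to0$.

If $|x-x_j(s_j)|\le\ep^2$, then $(J_\ep x,A_\ep x)\in S$. So $DJ_\ep(x)$ vanishes on $N_{J_\ep x}M$, and its transpose has range in $T_{J_\ep x}M$. As $I-\ep H_j$ is an average of the matrices $DJ_\ep(x)$, it follows that $Qp_j(s_j)=O(\delta)$. The uniform convergence of $\la p_j,\xi(x_j)\ra$, for fields whose values at $\bar x$ span $T(t)$, gives $p_j(s_j)-Qp_j(s_j)=\hat p(t)+O(\delta)$. Now (\ref{energy}) shows that $\limsup_j|p_j(s)|\le K(s,t)|\hat p(t)|+O(\delta)$ for all $s\le t$. Letting $\delta\to0$ proves (c).

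Finally, elements of $\mathcal P$ with $|p(t_1)|\le r$ are uniformly bounded. Along a convergent sequence of them each $m_\xi$ converges uniformly, so $\hat p(t)$ converges for every $t$. Thus (a), (c) and the Lipschitz bounds pass to the limit.
\end{proof}

We do not attempt to derive (b) by passing to the limit in (\ref{adjj}). It will come from variations of $x_*$ along the strata. Let $\mathcal V$ be the linear space of functions
$$d=\dot h-\phi_xh+\eta,\qquad h(t)=\sum_{i=1}^N\psi_i(t)\xi_i(x_*(t)).$$
Here the $\xi_i$ are admissible, the $\psi_i$ are $C^1$ and vanish at $t_0$ and $t_1$, and $\eta$ is a bounded measurable lift of $h$.

If $p\in\mathcal P$ annihilates $\mathcal V$, that is $\int\la p,d\ra=0$ for all $d\in\mathcal V$, then $p$ is an adjoint arc. Indeed, $h=0$ shows that $p(t)$ is orthogonal to the lifts of zero. The choice $h=\psi\xi(x_*)$ with its shortest lift, which is bounded and measurable, then gives (b).

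For $v\in L^\infty$ let $x^v$ be the solution of
$$\dot x\in\phi(t,x,u_*(t))+v(t)-A(x),\qquad x(t_0)=x_*(t_0).$$

\begin{proposition}\label{null}
If $X\subset\mathcal V$ is a finite dimensional subspace, then $x^d(t_1)=x_*(t_1)+o(|d|)$ as $d\to0$ in $X$.
\end{proposition}
\begin{proof}
By (\ref{stable}) it suffices to consider $\sigma d$ with $d$ fixed and $\sigma\downarrow0$. Let $\Theta^i$ be the flow of $\xi_i$, and put
$$x_\sigma(t)=\Theta^1_{\sigma\psi_1(t)}\circ\dots\circ\Theta^N_{\sigma\psi_N(t)}(x_*(t)).$$
Then $x_\sigma(t)\in M(t)$, and $x_\sigma$ has the same endpoints as $x_*$. The map $\Theta^i_r-I$ has Lipschitz constant $O(|r|)$, so $|\dot x_\sigma-\dot x_*|\le C\sigma$. The fields are $C^1$ on each stratum $M$. The variational equation on $M$ therefore gives $(\dot x_\sigma-\dot x_*)/\sigma\to\dot h$ almost everywhere on $\{t:x_*(t)\in M\}$. By dominated convergence, $x_\sigma=x_*+\sigma h+o(\sigma)$ in $W^{1,1}$.

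Let $w\in A(x)$ with $|w|\le R$. The function $r\mapsto\dist(w,A(\Theta^i_rx))$ is lower semicontinuous. By (\ref{ift}), wherever its value is at most 1, its upper Dini derivative in either direction is at most $k_{R+1}$. Hence it is bounded by $k_{R+1}|r|$ for $k_{R+1}|r|<1$.

Let $w_\sigma(t)$ be the point of $A(x_\sigma(t))$ nearest to $w_*(t)+\sigma\eta(t)$. The last bound, applied $N$ times, shows that $|w_\sigma-w_*-\sigma\eta|/\sigma$ is uniformly bounded. By (\ref{ift}) it tends to zero almost everywhere. Therefore
$$\dot x_\sigma+w_\sigma-\phi(t,x_\sigma,u_*)=\sigma d+o(\sigma)\quad\mbox{in }L^1,$$
and (\ref{stable}) gives $\|x^{\sigma d}-x_\sigma\|_\infty=o(\sigma)$.
\end{proof}

\begin{thm}\label{grad}
Assume {\rm(H1)} and {\rm(H2)}. For every $p^1\in\R^n$ there is an adjoint arc with $p(t_1)=p^1$. Suppose in addition that
\begin{itemize}
\item[\rm(i)] strict complementarity holds at almost every time;
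\item[\rm(ii)] for every $t\in[t_0,t_1]$, the set $\{s:x_*(s)\in M(t)\}$ has positive measure in every neighborhood of $t$.
\end{itemize}
Then this adjoint arc is unique, and for every $v\in L^\infty$
\begin{equation}\label{gradient}
\lim_{s\to0}\frac{\la p^1,x^{sv}(t_1)-x_*(t_1)\ra}s=\int_{t_0}^{t_1}\la p,v\ra\,dt.
\end{equation}
\end{thm}
\begin{proof}
Put $J(v)=\la p^1,x^v(t_1)-x_*(t_1)\ra$ and $\mathcal P_1=\{p\in\mathcal P:p(t_1)=p^1\}$. Fix $v$, a number $\ell<\limsup_{s\downarrow0}J(sv)/s$ and a finite dimensional subspace $X\subset\mathcal V$. We claim that some $p\in\mathcal P_1$ annihilates $X$ and satisfies $\int\la p,v\ra\ge\ell$.

Suppose not. Choose $C>\max_{p\in\mathcal P_1}|\int\la p,v\ra-\ell|$ and put
$$\Delta=[0,2]\times[0,C],\qquad F(a,r,d)=(J(av+d)-a\ell+r,\ a).$$
Define $F_j$ in the same way from (\ref{smooth}). By Proposition \ref{limit}, each cluster point $\Lambda$ in Proposition \ref{cover} has the form
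$$\Lambda(a,r,d)=\Bigl(\int\la p,av+d\ra-a\ell+r,\ a\Bigr),\qquad p\in\mathcal P_1.$$
Either $p$ does not annihilate $X$, or $0<\ell-\int\la p,v\ra<C$. In both cases $\bar c=(0,1)$ is interior to $\Lambda(\Delta\times X)$. The other hypotheses of Proposition \ref{cover} follow from the monotonicity of $A^j$ and Propositions \ref{approx} and \ref{null}. Taking $G=F(\cdot,0)$ and $c=\bar c$, we obtain $J(sv)\le s\ell$ for all small $s$. This contradiction proves the claim.

By compactness of $\mathcal P_1$ there is an adjoint arc with $\int\la p,v\ra\ge\limsup_{s\downarrow0}J(sv)/s$. Using $r\in[-C,0]$ we likewise find one with $\int\la p,v\ra\le\liminf_{s\downarrow0}J(sv)/s$. This proves existence, and shows that (\ref{gradient}) follows from uniqueness.

Assume (i) and (ii), and let $p$ be an adjoint arc. At times of strict complementarity the lifts of zero fill $T(t)^\perp$, so $p=\hat p$ almost everywhere. Every $t$ is a limit of times $s_i\in\mathcal T$ with $M(s_i)=M(t)$, and $\hat p(s_i)\to\hat p(t)$. Hence the first inequality in (c) holds for every $t$. By (a), the projection of $p(s)$ onto $T(t)$ tends essentially to $\hat p(t)$ as $s\to t$. These two facts show that $\hat p(t)$ is the essential left limit of $p$ at each $t>t_0$, and that $p(t_0)=\hat p(t_0)$. So $\hat p$ is left continuous.

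Let $q$ be the difference of the functions $\hat p$ for two adjoint arcs with the same terminal value. Then $q$ satisfies (a) and (b), is left continuous, and vanishes at $t_1$. By (a), $|q|$ is lower semicontinuous. It suffices to show that $\varrho(t)=K(t_0,t)^2|q(t)|^2$ is nondecreasing.

Let $Z$ be the closed set of times having no neighborhood on which $\varrho$ is nondecreasing. By left continuity and lower semicontinuity, $\varrho$ is nondecreasing on the closure of each interval complementary to $Z$. Suppose $Z\ne\emptyset$, and choose $\bar t\in Z$ with $\dim M(\bar t)$ maximal. On a small interval $I$ around $\bar t$ we have $M(t)=M(\bar t)$ for all $t\in Z\cap I$. By the Gram--Schmidt process and a cutoff, choose admissible fields $\xi_i$ that are orthonormal near $x_*(\bar t)$ and span the tangent spaces of $M(\bar t)$ there. Let $m_i$ be the corresponding functions for $q$, and let $\eta_i$ be lifts of $\xi_i(x_*)$.

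On $Z\cap I$ we have $q=\sum m_i\xi_i(x_*)$, so $\varrho$ agrees there with the Lipschitz function $K(t_0,\cdot)^2\sum m_i^2$. Almost everywhere on $Z\cap I$, (b) and orthonormality give
$$\sum m_i\dot m_i=-\la q,\phi_xq\ra+\Bigl\la q,\sum m_i\eta_i\Bigr\ra\ge-\|\phi_x\|\,|q|^2,$$
because $(q,\sum m_i\eta_i)$ is tangent to a monotone graph. Thus the Lipschitz function has nonnegative derivative almost everywhere on $Z\cap I$, and nonnegative increments across the gaps of $Z\cap I$. Hence $\varrho$ is nondecreasing on $Z\cap I$, and therefore on $I$. This contradicts $\bar t\in Z$.
\end{proof}

Condition (ii) excludes an instantaneous touch of a stratum. It allows infinitely many switchings and contact sets of Cantor type.

\section{Optimal control with a monotone geometric constraint}

In this section we consider the problem
\begin{eqnarray*}
(P)\qquad\min&&f(x(t_0),x(t_1))\\
s.t.&&\dot x(t)=\phi(t,x(t),u(t))-w(t)\quad a.e.\ t\in[t_0,t_1],\\
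&&(x(t),w(t))\in\gph A,\quad u(t)\in U(t)\quad a.e.\ t\in[t_0,t_1],\\
&&x(t_0)\in E_0,\quad\Phi(x(t_0),x(t_1))\in\Omega.
\end{eqnarray*}
Besides (H1) and (H2) we assume:
\begin{itemize}
\item[(H3)] $f:\R^{2n}\to\R$ and $\Phi:\R^{2n}\to\R^l$ are $C^1$, the sets $E_0\subset D$ and $\Omega\subset\R^l$ are closed and convex, and $U$ is measurable with closed values.
\end{itemize}
A feasible process $(x_*,u_*,w_*)$ is a {\em Pontryagin local minimum} if, for some $\delta>0$, it is optimal among the feasible processes for which $\|x-x_*\|_\infty\le\delta$ and $\{t:u(t)\ne u_*(t)\}$ has measure at most $\delta$. Every strong local minimum has this property.

\begin{thm}\label{main}
Assume {\rm(H1)--(H3)}. Let $(x_*,u_*,w_*)$ be a Pontryagin local minimum of $(P)$ with $u_*$ bounded, and put $e_*=(x_*(t_0),x_*(t_1))$. Then there are $\lambda_0\ge0$ and $\lambda\in N_\Omega(\Phi(e_*))$, not both zero, and an adjoint arc $p$ in the sense of Definition \ref{adjoint}, satisfying the transversality condition
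\begin{equation}\label{trans}
(p(t_0),-p(t_1))\in\lambda_0\nabla f(e_*)+\nabla\Phi(e_*)^T\lambda+N_{E_0}(x_*(t_0))\times\{0\}
\end{equation}
and, for almost every $t$, the Weierstrass condition
$$\la p(t),\phi(t,x_*(t),u)\ra\le\la p(t),\phi(t,x_*(t),u_*(t))\ra\qquad\forall u\in U(t).$$
If $\Omega=\R^l$, one can take $\lambda_0=1$.
\end{thm}
\begin{proof}
Fix bounded measurable selections $u_1,\dots,u_N$ of $U$ and a finite dimensional subspace $X\subset\mathcal V$. Let $\Delta$ be the set of $y=(a,b,\omega,r)$ with
$$a\in\R^N_+,\quad\sum a_i\le1,\quad b\in E_0-x_*(t_0),\quad\omega\in\Omega-\Phi(e_*),\quad|b|,|\omega|\le1,\quad r\in[0,1].$$
For $y\in\Delta$ and $d\in X$ consider the drift
$$g(t,x)=\phi(t,x,u_*)+\sum_ia_i\bigl(\phi(t,x,u_i)-\phi(t,x,u_*)\bigr)+d(t).$$
Let $e$ be the pair of endpoints of the solution of $\dot x\in g(t,x)-A(x)$, $x(t_0)=x_*(t_0)+b$, and put
$$F(y,d)=\bigl(f(e)-f(e_*)+r,\ \Phi(e)-\Phi(e_*)-\omega\bigr).$$
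Define $F_j$ in the same way from (\ref{smooth}). These maps are $C^1$, and by monotonicity of $A^j$ their derivatives are uniformly bounded on bounded subsets of $\Delta\times X$. On such sets they converge uniformly to $F$ by Proposition \ref{approx}. By Proposition \ref{null}, $F(0,d)=o(|d|)$.

Suppose that the interiority hypothesis of Proposition \ref{cover} holds with $\bar c=0$, and fix a small $s$. Divide $[t_0,t_1]$ into $k$ equal intervals. On each of them use $u_1,\dots,u_N$ on consecutive fractions $a_1,\dots,a_N$, and use $u_*$ on the rest. For $y\in s\Delta$ define $G(y)$ like $F(y,0)$, but with this ordinary control. The map $G$ is continuous by (\ref{stable}), and it tends uniformly to $F(\cdot,0)$ as $k\to\infty$ by Proposition \ref{approx}. For large $k$, Proposition \ref{cover} gives $y\in s\Delta$ with $G(y)=(-\gamma s,0)$. The corresponding process is feasible and has a smaller cost. Its control differs from $u_*$ on a set of measure at most $s(t_1-t_0)$, and its state is uniformly close to $x_*$ if $s$ is small and $k$ is large. This contradicts optimality.

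Hence for some cluster point $\Lambda$ of a sequence $DF_j(z_j)$, the origin is not interior to the convex set $\Lambda(\Delta\times X)$. Choose a unit vector $\mu=(\lambda_0,\lambda)$ that is nonnegative on this set, and put $\ell=\lambda_0f+\la\lambda,\Phi\ra$. Let $x_j$ be the trajectory for the parameter $z_j$, and let $p_j$ solve (\ref{adjj}) with $p_j(t_1)=-\nabla_2\ell(x_j(t_0),x_j(t_1))$. By Proposition \ref{limit} we may assume that $p_j\to p\in\mathcal P$. The usual formula for derivatives with respect to parameters gives in the limit
\begin{eqnarray*}
0\le\la\mu,\Lambda(y,d)\ra&=&\lambda_0r-\la\lambda,\omega\ra+\la\nabla_1\ell(e_*)-p(t_0),b\ra\\
&&-\int_{t_0}^{t_1}\Bigl\la p,\ \sum_ia_i(\phi(t,x_*,u_i)-\phi_*)+d\Bigr\ra dt
\end{eqnarray*}
for all $(y,d)\in\Delta\times X$. Thus $\lambda_0\ge0$, $\lambda\in N_\Omega(\Phi(e_*))$, (\ref{trans}) holds, $p$ annihilates $X$, and
\begin{equation}\label{intw}
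\int_{t_0}^{t_1}\la p,\phi(t,x_*,u_i)-\phi_*\ra\,dt\le0\qquad(i=1,\dots,N).
\end{equation}

By Proposition \ref{limit}, the pairs $(\mu,p)$ with $|\mu|=1$ and $p\in\mathcal P$ that have these properties form a compact set. We have shown that these sets have the finite intersection property as $X$ and the controls vary. So one pair works for all choices. Its component $p$ annihilates $\mathcal V$ and is therefore an adjoint arc. It satisfies (\ref{intw}) for every bounded selection of $U$, and measurable selection gives the Weierstrass condition. If $\Omega=\R^l$, then $\lambda=0$ and $\lambda_0=1$.
\end{proof}

An integral cost whose integrand satisfies (H2) can be included by adding a state variable and replacing $A(x)$ by $A(x)\times\{0\}$.

\section{Optimal control with variational inequality and matrix inequality constraints}

Consider first the DVI
\begin{equation}\label{vi}
\dot x=\phi(t,x,u)+By,\qquad y\in Y,\qquad\la B^Tx+\Psi(y),y'-y\ra\ge0\quad\forall y'\in Y,
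\end{equation}
where $B$ is an $n\times q$ matrix, $Y\subset\R^q$ is nonempty, closed and convex, and $\Psi:\R^q\to\R^q$ is continuous and monotone. By measurable selection of $y$, it is equivalent to (\ref{dvi}) with
\begin{equation}\label{viA}
A(x)=-B(\Psi+N_Y)^{-1}(-B^Tx).
\end{equation}

\begin{corollary}
Hypothesis {\rm(H1)} can be satisfied in each of the following cases, so that Theorems \ref{grad} and \ref{main} apply under their remaining assumptions.
\begin{itemize}
\item[\rm(i)] $A=\partial\theta+N_Y$, where $\theta$ is a finite tame convex function and $Y\subset\R^n$ is a nonempty closed tame convex set.
\item[\rm(ii)] $A$ is given by (\ref{viA}), $Y$ is compact, and $Y$ and $\Psi$ are tame.
\item[\rm(iii)] $A$ is given by (\ref{viA}), $Y$ is polyhedral, $\Psi$ is affine, and the range of $B^T$ meets the relative interior of the range of $\Psi+N_Y$.
\end{itemize}
\end{corollary}
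\begin{proof}
In all cases $A$ is tame, so Theorem \ref{tame} applies. In (i), $A$ is the subdifferential of the sum of $\theta$ and the indicator of $Y$, its domain is $Y$, and $\partial\theta$ is locally bounded. In (ii), $\Psi+N_Y$ is onto, so $D=\R^n$ and $A$ is bounded. Maximality in (ii) and (iii) follows from \cite[Theorem 12.43]{rw}. In (iii) the graph is a finite union of polyhedra, so $D$ is closed and $\dist(0,A(x))$ has at most linear growth on $D$.
\end{proof}

No strong monotonicity, symmetry or uniqueness of $y$ is required, and no description of $Y$ by inequalities is used.

We now take as state space the symmetric $n\times n$ matrices with the trace inner product, and let $A$ be the normal cone mapping of the positive semidefinite cone. The system is
\begin{equation}\label{sdp}
\dot X=\phi(t,X,u)-W,\qquad X\succeq0,\quad W\preceq0,\quad XW=0.
\end{equation}

\begin{thm}\label{psd}
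For (\ref{sdp}), the partitions by $\operatorname{rank}X$ and by $(\operatorname{rank}X,\operatorname{rank}W)$ form a regular stratification. Strict complementarity means $\operatorname{rank}X_*+\operatorname{rank}W_*=n$. For every adjoint arc $P$, in particular for the one in Theorem \ref{main}, the product $X_*P$ agrees almost everywhere and at the endpoints with a Lipschitz function, and
\begin{equation}\label{sdpadj}
\frac d{dt}(X_*P)=\dot X_*P-PW_*-X_*\,\phi_x^*(P)\quad a.e.,
\end{equation}
where $\phi_x^*$ is the adjoint of the linear map $\phi_x(t)$.
\end{thm}
\begin{proof}
The pieces are the orbits of the actions $X\mapsto GXG^T$ and $(X,W)\mapsto(GXG^T,G^{-T}WG^{-1})$ of the invertible matrices. So they are manifolds and the projections are submersions. The orbit with ranks $(r,s)$ has dimension $n(n+1)/2-k(k+1)/2$, where $k=n-r-s$. The fields $\xi(X)=EX+XE^T$, with $E$ an arbitrary matrix, span the tangent spaces of the strata and have the lifts $\eta=-E^TW-WE$. They become admissible after a cutoff for large $X$. Since $\la P,\xi(X)\ra=2\operatorname{tr}(EXP)$ and $\la P,\eta\ra=-2\operatorname{tr}(EPW)$, conditions (a) and (b) give the assertions.
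\end{proof}

Equation (\ref{sdpadj}) holds however often the rank of $X_*$ changes. The next example shows that the adjoint equation cannot in general be written as an equation for a measure $dP$.

\begin{example}\label{ex}\rm
Let $n=2$ and $[t_0,t_1]=[0,1/4]$. Put $e=(\cos\log t,\sin\log t)^T$ and $e'=(-\sin\log t,\cos\log t)^T$. Let $X_*=t^2ee^T$, $W_*=-e'e'^T$ and $\phi=\dot X_*(t)+W_*(t)$, which is bounded and independent of $(X,u)$. Fix $X(0)=0$ and minimize $-e(t_1)^TX(t_1)e(t_1)$. The arc $X_*$ is the only feasible one, and $P(t_1)=e(t_1)e(t_1)^T$.

Write $a=e^TPe$, $b=e^TPe'$ and $c=e'^TPe'$. For $t>0$, (\ref{sdpadj}) gives
$$c=0,\qquad\dot a=2b/t,\qquad\dot b=b/t^2-a/t,\qquad a(t_1)=1,\quad b(t_1)=0.$$
The function $a^2+2b^2$ is nondecreasing, so $|a|\le1$ and $|b(t)|\le\int_t^{t_1}s^{-1}\exp(1/s-1/t)\,ds$. Since $\int_0^st^{-1}\exp(-1/t)\,dt\le s\exp(-1/s)$, we get $\int_0^{t_1}|b|/t\,dt\le1/4$. Hence $a\ge1/2$, while $c=0$. The frame $(e,e')$ turns infinitely often as $t\downarrow0$, so $P$ has no essential limit at 0 and is not of bounded variation. By Theorem \ref{grad}, applied on the intervals $[\delta,t_1]$, this $P$ is the actual gradient of $\la P(t_1),X(t_1)\ra$ with respect to forcing terms that vanish near 0.
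\end{example}

\section{Conclusions}

For tame maximal monotone operators with a closed domain and a locally bounded minimal section, we have proved a maximum principle under (H2) and (H3), for bounded optimal controls, without a constraint qualification. The bounded slope condition, which fails at contacts, is replaced by bounded lifts of stratified vector fields, and these always exist for tame data. Monotonicity controls the remaining components of the adjoint arc. Under conditions (i) and (ii) of Theorem \ref{grad} the adjoint arc is unique and is a gradient; otherwise its normal components need not be determined. We have not treated operators that depend on time or on the control, drifts that are nonsmooth in the state, or endpoint sets that are merely closed.

\begin{thebibliography}{99}\small
\bibitem{ac} C.E. Arroud and G. Colombo, A maximum principle for the controlled sweeping process, Set-Valued Var. Anal. 26 (2018).
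\bibitem{barbu} V. Barbu, Optimal Control of Variational Inequalities, Pitman, 1984.
\bibitem{bbt} G. Barles, A. Briani and E. Tr\'elat, Value function for regional control problems via dynamic programming and Pontryagin maximum principle, Math. Control Relat. Fields 8 (2018).
\bibitem{bc} J.A. Becerril and K.L. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834.
\bibitem{brb} P. Bettiol, J. Rouot and P. Bruneau, Necessary conditions for free end-time sweeping process problems, arXiv:2610.09750.
\bibitem{brezis} H. Brezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
\bibitem{bk} M. Brokate and P. Krej\v c\'\i, Optimal control of ODE systems involving a rate independent variational inequality, Discrete Contin. Dyn. Syst. Ser. B 18 (2013).
\bibitem{cmnp} T.H. Cao, B.S. Mordukhovich, T. Nguyen and T. Phung, Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327.
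\bibitem{cr} F.H. Clarke, Necessary Conditions in Dynamic Optimization, Mem. Amer. Math. Soc. 173 (2005).
\bibitem{cl} F.H. Clarke and Yu.S. Ledyaev, Mean value inequalities, Proc. Amer. Math. Soc. 122 (1994).
\bibitem{cp} F.H. Clarke and M.R. de Pinho, Optimal control problems with mixed constraints, SIAM J. Control Optim. 48 (2010).
\bibitem{chhm} G. Colombo, R. Henrion, N.D. Hoang and B.S. Mordukhovich, Optimal control of the sweeping process over polyhedral controlled sets, J. Differential Equations 260 (2016).
\bibitem{dp} A. Daniilidis and C.H.J. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry, J. London Math. Soc. 83 (2011).
\bibitem{dfs} M.R. de Pinho, M.M.A. Ferreira and G. Smirnov, A maximum principle for optimal control problems involving sweeping processes with a nonsmooth set, J. Optim. Theory Appl. 199 (2023).
\bibitem{do} A.V. Dmitruk and N.P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, SIAM J. Control Optim. 60 (2022).
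\bibitem{dr} A.L. Dontchev and R.T. Rockafellar, Implicit Functions and Solution Mappings, 2nd ed., Springer, 2014.
\bibitem{dm} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996).
\bibitem{gy} L. Guo and J.J. Ye, Necessary optimality conditions for optimal control problems with equilibrium constraints, SIAM J. Control Optim. 54 (2016).
\bibitem{hp} C. Hermosilla and M. Palladino, Optimal control of the sweeping process with a nonsmooth moving set, SIAM J. Control Optim. 60 (2022).
\bibitem{ly} A. Li and J.J. Ye, Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints, Set-Valued Var. Anal. 24 (2016); arXiv:1512.00953.
\bibitem{lr} D. Lipshutz and K. Ramanan, On directional derivatives of Skorokhod maps in convex polyhedral domains, Ann. Appl. Probab. 28 (2018).
\bibitem{most} T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).
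\bibitem{nz} C. Nour and V. Zeidan, Pontryagin-type maximum principle for a controlled sweeping process with nonsmooth and unbounded sweeping set, J. Convex Anal. 31 (2024).
\bibitem{ps} J.-S. Pang and D.E. Stewart, Differential variational inequalities, Math. Program. 113 (2008).
\bibitem{par88} A. Parusi\'nski, Lipschitz properties of semi-analytic sets, Ann. Inst. Fourier 38 (1988), 189--213.
\bibitem{par94} A. Parusi\'nski, Lipschitz stratification of subanalytic sets, Ann. Sci. \'Ecole Norm. Sup. 27 (1994), 661--696.
\bibitem{rw} R.T. Rockafellar and R.J-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{vbp} A. Vieira, B. Brogliato and C. Prieur, Quadratic optimal control of linear complementarity systems: first-order necessary conditions and numerical analysis, IEEE Trans. Automat. Control 65 (2020).
\bibitem{warga} J. Warga, Derivate containers, inverse functions, and controllability, in Calculus of Variations and Control Theory, Academic Press, 1976.
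\bibitem{wright} S.J. Wright, Identifiable surfaces in constrained optimization, SIAM J. Control Optim. 31 (1993).
\end{thebibliography}
\end{document}
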